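# The Exact Fan-In of Sparse Attention

Claude

*Autonomous unpublished manuscript*

## (Or: What Does an Indexer Learn from the Tokens It Skips?)

**Abstract.** A Top-$k$ attention layer reads $k$ tokens, but it also learns that every other token scored lower. We determine how much this is worth in Ding's Sparse Transformer model, which permits arbitrary pairwise scores and state updates.

At every fixed depth, the sensitivity of hidden states on random inputs can grow by a factor $(1+o(1))F$ per layer and no faster. Here $F$ is the largest length of a binary code with $n$ words and covering radius $k$, and $n$ is the context length. For $k\gg\log n$, the factor is $2k$. This yields a sharp average-case threshold: as $k\to\infty$, an $L$-layer network can compute the parity of $(2-\varepsilon)kF^{L-1}$ bits almost perfectly, while on $(2+\varepsilon)kF^{L-1}$ bits every network has accuracy $\frac12+o(1)$.

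We also determine the best advantage on Andreev's function, the task Ding used to separate sparse from full attention. With an $N$-bit table and $B$-bit states, it is $N^{\pm o(1)}\sqrt{kB/N}$ throughout the supercritical range. The previous upper bound was $\tilde O(\sqrt{k^{L-1}B/N})$.

## 1 Introduction

In DeepSeek Sparse Attention [2], a light indexer scores the whole context and passes only the best $k$ tokens to the attention heads. Ding [1] abstracted this mechanism as the *Sparse Transformer* and proved average-case lower bounds for it. The principle behind those bounds is that, under a random restriction, dynamic selection behaves like fixed wiring of fan-in $O(k+\log n)$.

The hidden constant is raised to the power of the depth, and in [1] it is at least $160$. The analysis therefore leaves open whether choosing tokens by content extends a network's reach at all when $k\gg\log n$, or extends it by a factor like $160^L$. We ask:

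> *How many tokens does one Top-$k$ layer effectively see?*

**Skipped tokens carry information.** Suppose that $1.99k$ tokens hold independent random bits, and the indexer prefers ones to zeros. With high probability fewer than $k$ bits are ones, so the layer learns all the bits while reading only $k$ tokens. Other queries can compare the same bits with other reference patterns. If the patterns form a covering code, some query always succeeds. We prove that this device can be repeated at every layer, and that no scoring rule does asymptotically better.

### 1.1 Our Contributions

With $H=O(1)$ indexers per layer, put $K=Hk$. Let $F\ge 2K$ solve
$$F\cdot\bigl(1-\operatorname{ent}(K/F)\bigr)=\log n,$$
where $\operatorname{ent}$ is binary entropy and logarithms are to base $2$.

- **The exact fan-in (Theorem 2.3).** On a typical input, no layer-$L$ state is sensitive to more than $(1+o(1))F^L$ input bits. A causal network with two-bit states attains this bound. The result covers both $k\gg\log n$, where $F\sim2K$, and the transition $k=\Theta(\log n)$.

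- **A sharp average-case threshold (Theorem 2.4).** As $k\to\infty$, the best accuracy on the parity of $r$ bits falls from $1-o(1)$ to $\frac12+o(1)$ at $r=(2\pm o(1))KF^{L-1}$. For $k\gg\log n$ the threshold is $(2K)^L$, against roughly $K^L$ for fixed wiring.

- **The optimal advantage on Andreev's function (Theorem 2.5).** The main theorem of [1] bounds the advantage by $\tilde O(\sqrt{k^{L-1}B/N})$. Whenever $k^{L-1}=o(N)$, we replace $k^{L-1}$ by $kN^{o(1)}$. A construction matches this when $k^L\ge4N$. For example, at $L=3$, $k=N^{0.4}$ and $B=N^{0.2}$, the earlier bound is vacuous and the true advantage is $N^{-0.2\pm o(1)}$.

### 1.2 Implications for Long-Context Reasoning

**Selection buys a factor of two.** When $k\gg\log n$, dynamic selection doubles the reach of each layer on parity. Wider states cannot improve this factor. Neither can dividing the same budget among a constant number of indexers. Spare context positions begin to help only when $\log n$ is comparable to $k$.

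**Width does not replace the missing layer.** The bound of [1] allows a network with $k^{L-1}\ll N$ to solve Andreev's function by taking $B\approx N/k^{L-1}$. Theorem 2.5 shows that it needs $B\ge N^{1-o(1)}/k$, which is nearly enough for the last layer to read the whole table.

These statements are asymptotic at fixed depth. They are not numerical estimates for deployed models.

### 1.3 Related Work

**Limitations of attention.** The closest work is [1], whose model and Top-$k$ Switching Lemma we use. Hahn [10] applied restrictions to hard attention, and Kozachinskiy, Steifer and Wałęga [14] study parity and sensitivity for Transformers. Chen, Peng and Wu [11] prove communication lower bounds for multi-layer decoders with full attention.

**Circuits with Hamming-ball gates.** Kumar [3] studied gates that are arbitrary inside a Hamming ball and constant outside it. He proved a switching lemma and parity correlation bounds at the scale $k+\log(\text{size})$, extending the theory of Håstad [4] and Boppana [5]. These bounds, like those of [1], lose a constant factor per layer.

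**Coding arguments.** Paturi, Pudlák and Zane [6] obtained a sharp parity bound at depth three by revealing variables in random order. Korten [8] gave top-down parity bounds at all depths, with a weaker exponent. Our concern is selection with a growing budget $k$, where up to $k$ constraints may be violated and the cutoff depends on the input.

## 2 Formal Model and Main Results

### 2.1 Sparse Transformers and the Covering Length

**Definition 2.1 (Sparse Transformer [1]).** An $(L,k,H,B)$-Sparse Transformer has $n$ tokens with $B$-bit states $h_t^{(\ell)}$, for $0\le\ell\le L$. The state $h_t^{(0)}$ is a function of $t$ and the input bit at position $t$. Each token has a fixed nonempty candidate set $\mathcal C_t\subseteq[n]$, and the network is *causal* if $\mathcal C_t=[t]$. Layer $\ell$ acts at token $t$ as follows.

1. Each indexer $a\in[H]$ gives each $j\in\mathcal C_t$ a real score $\phi_{t,j}^{(\ell,a)}(h_t^{(\ell-1)},h_j^{(\ell-1)})$.
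2. Each indexer selects its $\min(k,|\mathcal C_t|)$ best candidates, with ties broken in a fixed order.
3. The new state is a function of $h_t^{(\ell-1)}$ and the set of selected pairs $(j,h_j^{(\ell-1)})$.

The output bit $g$ is a function of $h_n^{(L)}$. All these functions are arbitrary.

A network is *on $r$ bits* if the initial states at positions $r+1,\dots,n$ are constant. Its input is then $x\in\{0,1\}^r$. We write $x^i$ for $x$ with bit $i$ flipped. The *sensitivity* of a function $h$ at $x$ is $|\{i:h(x^i)\ne h(x)\}|$. Accuracy always refers to uniform inputs. Our lower bounds allow arbitrary candidate sets.

**Definition 2.2 (Covering length).** Assume $n\ge2$ and $1\le k\le n$, and put $K=Hk$. For $s\ge2K$, let $\Phi(s)=s(1-\operatorname{ent}(K/s))$. Let $F\ge2K$ be the solution of $\Phi(F)=\log n$.

Up to factors polynomial in $s$, covering $\{0,1\}^s$ takes $2^{\Phi(s)}$ balls of radius $K$. We have $F\sim2K$ when $K\gg\log n$, and $F\sim\log n$ when $K\ll\log n$. Since $\Phi(s)\le s$ always, and $\Phi(s)\ge s/6$ for $s\ge4K$,
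$$\max(2K,\log n)\le F\le\max(4K,6\log n).\tag{1}$$
Also $\Phi'(s)=\log(2-2K/s)\ge0$. For $0<\delta\le1$ and $s\ge(1+\delta/2)F$, this derivative is at least $\log(1+\frac{\delta}{2+\delta})\ge\delta/3$. Hence
$$\Phi((1+\delta)F)\ge\log n+\delta^2F/6.\tag{2}$$

Implied constants and the meaning of "sufficiently large" depend only on parameters declared fixed. They never depend on $k,n,r,B$ or the network.

### 2.2 Main Theorems

**Theorem 2.3 (Exact fan-in).** *Fix $L,H\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for sufficiently large $F$.*

*(a) In any $(L,k,H,B)$-Sparse Transformer on $r\le2^{cF}$ bits, with probability at least $1-2^{-cF}$ over $x$, every state $h_t^{(L)}$ has sensitivity at most $(1+\varepsilon)F^L$ at $x$.*

*(b) If $r\le\min(n/2,(1-\varepsilon)F^L)$, there is a causal $(L,k,H,2)$-Sparse Transformer on $r$ bits in which, at every $x$, some layer-$L$ state has sensitivity $r$.*

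Part (a) permits $r=n$ once $k$ exceeds a constant multiple of $\log n$.

The output is read at one prescribed token, so the last layer cannot try many reference patterns. Its factor is $2K$ instead of $F$.

**Theorem 2.4 (Sharp threshold for parity).** *Fix $L\ge2$, $H\ge1$ and $\varepsilon\in(0,1)$, and let $k$ be sufficiently large.*

*(a) If $r\ge(2+\varepsilon)KF^{L-1}$, every $(L,k,H,B)$-Sparse Transformer on $r$ bits computes their parity with accuracy at most $\frac12+O(1/k)$.*

*(b) If $r\le\min(n/2,(2-\varepsilon)KF^{L-1})$, some causal $(L,k,H,2)$-Sparse Transformer has accuracy $1-2^{-\Omega(k)}$.*

For Andreev's function [15], let $N=2^m$ and $s=\lfloor N/m\rfloor$. The input is a table $T\in\{0,1\}^N$ followed by a string $x$ of $m$ blocks of $s$ bits, so $n=N+ms$. The block parities form an address $S(x)\in\{0,1\}^m$, and the value is $T_{S(x)}$. Two layers of full attention compute it exactly [1, Proposition 2.4].

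**Theorem 2.5 (Optimal advantage on Andreev's function).** *Fix $L\ge2$, $H\ge1$ and $\eta>0$. There is $\lambda>0$ such that the following hold for sufficiently large $N$.*

*(a) If $k^{L-1}\le\lambda N$, every $(L,k,H,B)$-Sparse Transformer has accuracy at most $\frac12+N^\eta\sqrt{kB/N}$.*

*(b) If $k^L\ge4N$ and $B\ge\log N+1$, some causal $(L,k,1,B)$-Sparse Transformer has accuracy $\frac12+\Omega\bigl(\min\{1,\sqrt{kB/(N\log N)}\}\bigr)$.*

In particular, for $k=N^\alpha$ with $\frac1L<\alpha<\frac1{L-1}$ and $\log N+1\le B\le N/k$, the best advantage is $N^{\pm o(1)}\sqrt{kB/N}$. The three constructions appear in Appendix A.

## 3 Technical Overview

### 3.1 High-Level Proof Intuition

**Step 1: Two ways to change a state.** Suppose that states in the previous layer have sensitivity at most $W$. At most $(K+1)W$ bit flips change the query or a selected key. Any other flip that matters must push a skipped key above the cutoff. We call such a flip an *entry*. We need to show that there are at most about $(F-K)W$ entries.

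**Step 2: Betting against entries.** Reveal the input bits in random order. Whenever one value of the next bit would force a new key above the cutoff, bet on the other value. Each entry produces a winning bet with probability about $1/W$. At most $K$ bets are lost, since at most $K$ keys are selected. Winning $F-K$ fair bets while losing at most $K$ has probability at most $2^{-\Phi(F)}=1/n$.

**Step 3: Guessing the cutoff.** The bettor needs to know the cutoff, and a union bound over all cutoffs would destroy the constant. However, the useful bets occur when few bits remain hidden. At that point we show that guessing the cutoff costs only $2^{o(F)}$.

**Step 4: Iterating.** Step 2 needs a key to be constant on the whole subcube of hidden bits, which is more than small sensitivity gives. We therefore bound the sensitivity of *subcubes*: the number of directions in which a subcube cannot be enlarged while the state stays constant. This quantity is the rate at which constancy fails as a random subcube grows, so the induction closes without losing a constant.

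### 3.2 Relationship to Classical Techniques

Random-order revelation comes from the coding lemma of [6]. Our cutoff lemma adapts the mild-restriction argument that Lovett, Wu and Zhang [7] used to compress decision lists. The switching lemma of [1] controls only error terms in Theorem 2.3, so its constants do not enter the result. Theorem 2.5 follows the compression scheme of [1], but applies its pruning of constant keys separately on every subcube of small codimension.

That silence can speed up parallel computation goes back to Cook, Dwork and Reischuk [9]. The covering codes we use are standard [12], and Dantsin et al. [13] used them in a similar way for satisfiability.

## 4 The Subcube Framework

For $\Lambda\subseteq[r]$, let $Q(x,\Lambda)$ be the subcube of points agreeing with $x$ outside $\Lambda$. A *$p$-random* set contains each coordinate independently with probability $p$. A *$p$-random cube* is $Q(x,\Lambda)$ with $x$ uniform and $\Lambda$ an independent $p$-random set. The *depth* of a function on a cube is the decision-tree depth of its restriction.

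Except in Section 5.3, we give the network **full information**. Each new state records the token's previous state and, for each indexer, all selected pairs. By induction the original states are functions of these records. Thus scores remain pairwise, and neither sensitivity nor depth can decrease. Only $B$ changes.

### 4.1 A Coarse Collapse

We use the following result.

**Lemma 4.1 ([1, Lemma 5.1]).** *Consider an ordered list of satisfiable conjunctions of width at most $W$, and let $0<p<1$ and $s\ge1$ be an integer. On a $p$-random cube, the function returning the first $k$ satisfied conjunctions (all of them, if there are fewer) has depth less than $s$, except with probability at most $2^k\bigl(16pW/(1-p)\bigr)^s$.*

**Lemma 4.2 (Tree shrinkage).** *Let $h$ have depth at most $d$. Suppose that $\Pr[U\subseteq\Lambda]\le q^{|U|}$ for every $U$, and that $x$ is uniform and independent of $\Lambda$. For an integer $w\ge1$, the function $h$ has depth at least $w$ on $Q(x,\Lambda)$ with probability at most $(2edq/w)^w$.*

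*Proof.* Fix a tree for $h$ that repeats no variable along a path. If the restricted tree has a path of length at least $w$, then, given the cube, $x$ follows its first $w$ edges with probability $2^{-w}$. In that case the path of $x$ in the original tree contains $w$ members of $\Lambda$. This last event has probability at most $(edq/w)^w$. ∎

Put $w=\lceil F/\sqrt{\log F}\rceil$ and $p_\ell=160^{-\ell}(5HF)^{1-\ell}$. Note that $w=o(F)$ and $F=o(w\log w)$.

**Lemma 4.3 (Coarse collapse).** *Fix $\ell,H\ge1$ and $A>0$, and let $F$ be sufficiently large.*

*(a) On a $p_\ell$-random cube, all layer-$\ell$ states have depth at most $5HF$, except with probability $2^{-3F}$.*

*(b) For $p\le AF^{-\ell}$, on a $p$-random cube, all layer-$\ell$ states have depth at most $w$, except with probability $2^{-2F}$.*

*Proof.* (a) This is the induction of [1, Lemma 5.2] with a smaller error. Suppose that the current states have depth at most $d$. Initially $d=1$, and afterwards $d=5HF$.

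For one token and one indexer, list the nonempty intersections of a query leaf with a leaf of a candidate key. Order them by the score they determine and by the tie-breaking rule. These are conjunctions of width at most $2d$, and exactly one per key is satisfied. The first $k$ satisfied conjunctions therefore determine the query state and the selected pairs.

Apply Lemma 4.1 with $p=1/(160d)$ and $s=\lceil4F\rceil$, so that $16p\cdot2d/(1-p)<1/4$. By (1), the failure probability over all tokens and indexers is at most $nH2^k4^{-s}\le H2^{-6F}$. Concatenating the $H$ trees of a token gives depth at most $5HF$. Over $\ell$ layers the restriction rates multiply to $p_\ell$.

(b) Restrict further at rate $q=p/p_\ell=O(1/F)$. By Lemma 4.2, the additional failure probability is at most $n(O(1)/w)^w\le2^{-3F}$. ∎

### 4.2 A Coding Lemma with $K$ Exceptions

Fix a family of subsets of a cube and an order in which to reveal the free coordinates of a point $x$. A set is *forced* once it contains every completion of the revealed bits. At the step revealing $x_i$, a value $b$ is *forcing* if setting $x_i=b$ would force a set that is not yet forced. The step is a *hit* if $x_i$ is forcing, and a *dodge* if $1-x_i$ is forcing. It may be both.

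**Lemma 4.4 (Coding lemma).** *Let $\gamma\ge K$. A uniform point lies in at most $K$ sets of the family and has at least $\gamma$ dodges with probability at most $2^{-\Phi(\gamma+K)}$.*

*Proof.* Let $z=2\gamma/(\gamma+K)\in[1,2)$, and consider $z^{\#\text{dodges}}(2-z)^{\#\text{hits}}$ as the bits are revealed. If neither value is forcing, it does not change. If exactly one is forcing, its mean multiplier is $(z+2-z)/2=1$. If both are forcing, its multiplier is $z(2-z)\le1$. Its final expectation is therefore at most $1$.

Different hits force different sets, all of which contain $x$. On the stated event there are thus at most $K$ hits, and the final value is at least $z^\gamma(2-z)^K=2^{\Phi(\gamma+K)}$. Apply Markov's inequality. ∎

### 4.3 The Cost of Guessing the Cutoff

Fix a layer and a token $t$, and write $h_j$ for the states in the previous layer. The *cutoff* at $x$ is
$$\theta(x)=\bigl(u,(j_1,v_1),\dots,(j_H,v_H)\bigr),$$
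where $u=h_t(x)$, the key $j_a$ is the lowest-ranked one selected by indexer $a$, and $v_a=h_{j_a}(x)$.

**Lemma 4.5 (Cutoff lemma).** *Suppose that all $h_j$ have depth at most $w$ on a cube. Let $\mu_\theta$ be the fraction of its points with cutoff $\theta$. For $0<\beta<1$,*
$$\sum_\theta\mu_\theta^\beta\le k^H(2/\beta)^{(H+1)w}.$$

*Proof.* Form a random subcube $Z$ by fixing each coordinate, independently with probability $\beta$, to a uniform value.

First, $Z$ meets any set $X\subseteq\{0,1\}^d$ of density $\mu>0$ with probability at least $\mu^\beta$. To see this, let $J$ be the set of fixed coordinates, $X_J$ the projection of $X$, and $Y$ a uniform point of $X$. Shannon entropy satisfies $\operatorname{Ent}(Y_J)\ge\sum_{i\in J}\operatorname{Ent}(Y_i\mid Y_{<i})$. By Jensen's inequality,
$$\Pr[Z\cap X\neq\emptyset]=\mathbb E_J\frac{|X_J|}{2^{|J|}}\ge2^{\mathbb E_J[\operatorname{Ent}(Y_J)-|J|]}\ge2^{\beta(\log|X|-d)}=\mu^\beta.$$

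Now fix trees of depth at most $w$ for the $h_j$. Refine the cutoff by also recording the leaves reached in the trees of $t,j_1,\dots,j_H$. Since $\mu\mapsto\mu^\beta$ is subadditive, this can only increase the sum.

A refined cutoff has a level set $X$, of density $\mu$ say. This set lies in the intersection $C$ of the recorded leaves, a subcube of codimension at most $(H+1)w$. Say that $Z$ *serves* the refined cutoff if $Z\subseteq C$ and $Z$ meets $X$. Conditioning on $Z\subseteq C$ and applying the first step inside $C$ gives
$$\Pr[Z\text{ serves it}]\ge(\beta/2)^{(H+1)w}\mu^\beta.$$

It remains to show that each $Z$ serves at most $k^H$ refined cutoffs. The query leaf must be the one containing $Z$. Consider the candidates that have a leaf containing $Z$. Their scores are constant on $Z$. The key $j_a$ is one of them and is selected somewhere on $Z$, so it is among their best $k$ under indexer $a$. Its leaf is determined by $Z$. This leaves at most $k$ choices per indexer. ∎

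## 5 Proofs of the Lower Bounds

### 5.1 Proof of Theorem 2.3(a): Subcube Sensitivity

Let $\partial h(x,\Lambda)$ be the set of $i\notin\Lambda$ such that $h$ is constant on $Q(x,\Lambda)$ but not on $Q(x,\Lambda\cup\{i\})$. It is empty if $h$ is not constant on $Q(x,\Lambda)$. Put
$$R_\ell(x,\Lambda)=\max_t|\partial h_t^{(\ell)}(x,\Lambda)|.$$
Theorem 2.3(a) is the case $p=0$ of the following statement.

**Proposition 5.1.** *Fix $\ell,H\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for sufficiently large $F$, all $r\le2^{cF}$ and all $0\le p\le F^{1-\ell}$,*
$$\Pr\bigl[R_\ell(x,\Lambda)>(1+\varepsilon)F^\ell\bigr]\le2^{-cF},$$
*where $x$ is uniform and $\Lambda$ is an independent $p$-random set.*

*Proof.* We induct on $\ell$, treating $\ell=1$ within the same argument. Choose $\delta\in(0,1/4)$ with $(1+\delta)^2/(1-2\delta)<1+\varepsilon$. Write $h_j=h_j^{(\ell-1)}$.

For $\ell\ge2$, set $W=(1+\delta)F^{\ell-1}$, and let $c_0\le1$ be the constant given by the induction hypothesis for $\delta$. For $\ell=1$, set $W=c_0=1$, and note that $R_0\le1$ always. We will take $c=\frac14\min(c_0,\delta^2/12)$.

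Give the coordinates independent uniform clocks $\tau_i\in[0,1]$, independent of $(x,\Lambda)$. Let $U_q=\{i:\tau_i<q\}$.

**Step 1: Good points.** Suppose that $\ell\ge2$. Put $q_0=\ln(1/\delta)/W$, which is at most $\min(\frac12,F^{2-\ell})$ for large $F$. Call a point $y$ *good* if
$$\int_0^{q_0}\Pr_\tau[R_{\ell-1}(y,U_q)>W]\,dq\le\frac1{rF}.$$
By the induction hypothesis and Markov's inequality, the fraction of points that are not good is at most $rF2^{-c_0F}$.

Fix a good $y$ and a token $j$. Let $\pi(q)$ be the probability that $h_j$ is constant on $Q(y,U_q)$. This event is decreasing in $U_q$, so the Margulis–Russo formula gives
$$-(1-q)\pi'(q)=\mathbb E|\partial h_j(y,U_q)|\le W\pi(q)+r\Pr[R_{\ell-1}(y,U_q)>W].$$
Integrate the derivative of $\pi(q)(1-q)^{-W}$, using $\pi(0)=1$ and $q_0\le\frac12$. This yields $\pi(q)\ge(1-q)^W-2/F$ for $q\le q_0$.

For a coordinate $i$, let $\mathcal A(y,j,i)$ be the event that $\tau_i<q_0$ and $h_j$ is constant on $Q(y,U_{\tau_i})$. Conditioning on $\tau_i=q$ only excludes $i$ from $U_q$. Hence, for large $F$,
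$$\Pr_\tau[\mathcal A(y,j,i)]\ge\int_0^{q_0}\pi(q)\,dq\ge\frac{1-\delta}{W+1}-\frac{2q_0}F\ge\frac{1-2\delta}W.\tag{3}$$

For $\ell=1$, put $q_0=1$ and call every point good. We will use $\mathcal A(y,j,i)$ only when $h_j$ depends on coordinate $i$. Then $h_j$ depends on no other coordinate, so the event has probability $1$, and the final bound in (3) holds.

**Step 2: Regular cubes.** Call $(x,\Lambda)$ *regular* if both of the following hold:

- $R_{\ell-1}(x,\Lambda)\le W$;
- for all $i$ and $j$, every value that $h_j$ takes on $Q(x^i,\Lambda)$ is taken at a good point of that cube.

For $\ell=1$, every pair is regular. For $\ell\ge2$, each $Q(x^i,\Lambda)$ is a $p$-random cube. By Lemma 4.3(b), except with probability $2^{-2F}$, all $h_j$ have depth at most $w$ on it. Each attained value then occupies at least a $2^{-w}$ fraction of the cube. By Markov's inequality, the points that are not good occupy this much with probability at most $2^wrF2^{-c_0F}$. A union bound over $i$, together with the induction hypothesis for the first condition, gives
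$$\Pr[(x,\Lambda)\text{ is not regular}]\le r^2\,2^{-c_0F+o(F)}.\tag{4}$$

**Step 3: Entries.** Fix a token $t$. Consider a cutoff value $\theta=(u,(j_a,v_a)_a)$, an indexer $a$ and a candidate $j$. Let $E^\theta_{a,j}$ be the set of $y$ such that, under query state $u$, key $j$ in state $h_j(y)$ ranks at least as high as key $j_a$ in state $v_a$. Membership depends on $y$ only through $h_j(y)$.

Suppose that $h_t^{(\ell)}$ is constant on $Q(x,\Lambda)$, and let $\theta=\theta(x)$. By full information, the query state and all selected pairs are constant on this cube. Thus $E^\theta_{a,j}$ meets the cube exactly when $a$ selects $j$ at $x$. This happens for at most $K$ pairs $(a,j)$.

Call $i\notin\Lambda$ an *entry* if some $E^\theta_{a,j}$ misses $Q(x,\Lambda)$ and meets $Q(x^i,\Lambda)$. In that case $h_j$ depends on coordinate $i$.

Suppose that $i\notin\Lambda$ is not an entry, and lies in no $\partial h_j(x,\Lambda)$ with $j=t$ or $j$ selected. On $Q(x,\Lambda\cup\{i\})$, the query and the selected keys then keep their states, and every other key stays below the cutoff. So $h_t^{(\ell)}$ is constant there. For regular $(x,\Lambda)$, it follows that
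$$|\partial h_t^{(\ell)}(x,\Lambda)|\le(K+1)W+\#\text{entries}.$$

Put $\gamma=\lceil(1+\delta)F\rceil-K\ge K$. Let $\mathcal B_t$ be the event that $(x,\Lambda)$ is regular, $h_t^{(\ell)}$ is constant on $Q(x,\Lambda)$, and there are at least $\gamma W/(1-2\delta)$ entries. If $(x,\Lambda)$ is regular and no $\mathcal B_t$ occurs, then for large $F$,
$$R_\ell(x,\Lambda)\le\frac{(K+1+\gamma)W}{1-2\delta}\le(1+\varepsilon)F^\ell.\tag{5}$$

**Step 4: Entries produce dodges.** Define
$$P^\theta_{a,j}=\{x':Q(x',\Lambda)\text{ meets }E^\theta_{a,j}\}.$$
We apply Section 4.2 to this family inside $Q_0=Q(x,U_{q_0})$, revealing coordinates in decreasing order of their clocks. Just after $i$ is revealed, the hidden coordinates are $U_{\tau_i}$. Let $\mathcal D_t$ be the event that, for $\theta=\theta(x)$, the point $x$ lies in at most $K$ of these sets and has at least $\gamma$ dodges.

Fix $(x,\Lambda)\in\mathcal B_t$. By Step 3, $x$ lies in at most $K$ of the sets. For each entry $i$, choose a set $E^\theta_{a,j}$ witnessing it. By regularity, we can also choose a good point $y\in E^\theta_{a,j}\cap Q(x^i,\Lambda)$. These choices do not depend on $\tau$.

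We claim that $\mathcal A(y,j,i)$ makes step $i$ a dodge. Take any $x'\in Q(x^i,U_{\tau_i})$. Let $y'$ agree with $y$ on $\Lambda$ and with $x'$ elsewhere. Then $y'\in Q(y,U_{\tau_i})$, so $h_j(y')=h_j(y)$ and $y'\in E^\theta_{a,j}$. Since $y'\in Q(x',\Lambda)$, we get $x'\in P^\theta_{a,j}$. Thus the value $1-x_i$ forces $P^\theta_{a,j}$. This set was not already forced, because it does not contain $x$. The claim follows.

By (3), the expected number of dodges is at least $\gamma$. This number is an integer at most $r$, so it is at least $\gamma$ with probability at least $1/r$. Therefore
$$\Pr[\mathcal B_t]\le r\Pr[\mathcal D_t].\tag{6}$$

**Step 5: Summing over cutoffs.** Condition on $\Lambda$, $\tau$ and $Q_0$, so that $x$ is uniform in $Q_0$. Except with probability $2^{-2F}$, all $h_j$ have depth at most $w$ on $Q_0$. This is Lemma 4.3(b) when $\ell\ge2$, and is trivial when $\ell=1$.

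By Lemma 4.4 and (2), each fixed $\theta$ contributes at most $\min(\mu_\theta,\zeta)$ to the conditional probability of $\mathcal D_t$, where $\zeta=n^{-1}2^{-\delta^2F/6}$. Take $\beta=\delta^2/24$. Since $n\le2^F$, we have $\zeta^{1-\beta}\le n^{-1}2^{-\delta^2F/12}$. Lemma 4.5, with $k\le F$ and $w=o(F)$, gives
$$\sum_\theta\min(\mu_\theta,\zeta)\le\zeta^{1-\beta}\sum_\theta\mu_\theta^\beta\le n^{-1}2^{-\delta^2F/12+o(F)}.$$

Combine this with (4), (5), (6) and a union bound over the $n$ tokens. The probability in the proposition is at most
$$r^2\,2^{-c_0F+o(F)}+rn2^{-2F}+r\,2^{-\delta^2F/12+o(F)}.$$
For $r\le2^{cF}$ and large $F$, this is at most $2^{-cF}$. ∎

### 5.2 Proof of Theorem 2.4(a): From Sensitivity to Accuracy

A function can agree with parity on most inputs even though a constant fraction of its directions are insensitive. We therefore prove an additional property of Top-$k$ selection: the fraction of sensitive directions barely changes between neighbouring inputs.

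By fixing surplus bits, and negating the output if necessary, we may assume that $r=\lceil(2+\varepsilon)KF^{L-1}\rceil$. This is polynomial in $F$. Put $W=(1+\varepsilon/8)F^{L-1}$ and $\eta=\varepsilon/8$, and write $h_j=h_j^{(L-1)}$. By Theorem 2.3(a), all $h_j$ have sensitivity at most $W$ outside an exceptional set of measure $2^{-cF}\le K^{-3}$. For large $k$,
$$W/r\le1/(2K),\qquad 2(K+1)W\le(1-\eta)r.$$

Let $G=h_n^{(L)}$, with full information. Let $J(x)$ consist of token $n$ and the keys it selects at $x$. Define
$$D(x)=\{i:h_j(x^i)\ne h_j(x)\text{ for some }j\in J(x)\}.$$
Then
$$G(x)\ne G(x^i)\iff i\in D(x)\cup D(x^i).\tag{7}$$
Indeed, equal records have equal selected states. Conversely, if $i$ lies in neither set, then the query is unchanged and all keys selected at either point have the same scores at both. The selections therefore agree.

Below, $x$, $i$ and $i'$ are independent and uniform. Put $\sigma(x)=\Pr_i[G(x^i)\ne G(x)]$.

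**Few keys are displaced.** Suppose that flipping $i$ leaves the query unchanged, and let $S,S'$ be one indexer's selections at $x,x^i$. The sets $S\setminus S'$ and $S'\setminus S$ have equal size. They cannot both contain a key whose state is unchanged, since the order of those two keys would reverse. So $|S\setminus S'|$ is at most the number of changed keys in $S$ plus the number in $S'$. If the query changes, at most $K$ keys are displaced. Since $x$ and $x^i$ play symmetric roles,
$$\mathbb E|J(x)\setminus J(x^i)|\le3K(W/r+K^{-3})=O(1).\tag{8}$$

**The sensitive fraction is stable.** Using the symmetries $x\mapsto x^i$ and $x\mapsto x^{i'}$ together with (7),
$$\Delta:=\mathbb E|\sigma(x)-\sigma(x^i)|\le4\Pr[i'\in D(x),\ i'\notin D(x^i)].$$
When $i'\in D(x)$, choose $j\in J(x)$ with $h_j(x^{i'})\ne h_j(x)$, independently of $i$. If $i'\notin D(x^i)$, then one of three things happens:

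- flipping $i$ changes $h_j$ at $x$;
- flipping $i$ changes $h_j$ at $x^{i'}$;
- $j\in J(x)\setminus J(x^i)$.

Each of the first two has probability at most $W/r+K^{-3}$. For the third, fix $(x,i)$ and take a union bound over the displaced keys. By (8), its probability is $O(W/r)+K^{-3}$. Hence $\Delta=O(1/K)$.

**Most inputs have many insensitive directions.** Let $\xi(x)=\max(\sigma(x)-1+\eta,0)$. By (7),
$$\mathbb E[\xi\sigma]\le2\,\mathbb E\bigl[\xi(x)\mathbf 1[i\in D(x)]\bigr]+\Delta\le(1-\eta)\mathbb E\xi+2K^{-3}+\Delta.$$
Since $\xi\cdot(\sigma-1+\eta)=\xi^2$, we get $\mathbb E\xi^2=O(1/K)$. Thus $\Pr[\sigma>1-\eta/2]=O(1/K)$.

**Cancellation.** Let $\chi(x)=1$ if the output equals the parity, and $\chi(x)=-1$ otherwise. Put $\omega(x)=1/\max(1-\sigma(x),\eta/2)$. The product $\omega\cdot(1-\sigma)$ lies in $[0,1]$, and equals $1$ except with probability $O(1/K)$. Therefore
$$\mathbb E\chi=\mathbb E\bigl[\chi(x)\omega(x)\mathbf 1[G(x)=G(x^i)]\bigr]+O(1/K).$$
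Whenever $G(x)=G(x^i)$, we have $\chi(x^i)=-\chi(x)$. The expectation on the right thus has absolute value at most
$$\tfrac12\mathbb E|\omega(x)-\omega(x^i)|\le2\Delta/\eta^2=O(1/K).$$
The accuracy is $(1+\mathbb E\chi)/2$, which proves the claim. ∎

### 5.3 Proof of Theorem 2.5(a): Pruning on Every Subcube

Here we keep the original $B$-bit states. Lemma 4.3 applies to them, because they are functions of the full-information states. By (1), $F^{L-1}\le(4H)^{L-1}\lambda N$ for large $N$.

Choose a constant $\kappa>0$ and put $d=\lceil\kappa m\rceil$. For small enough $\kappa$, the number of subcubes of $\{0,1\}^m$ of codimension at most $2d$ is
$$\sum_{i\le2d}\binom mi2^i\le2^{m\operatorname{ent}(2d/m)+2d}\le N^\eta.$$

**The restriction.** Let $x$ be uniform, and let $\Lambda_1$ be a $p$-random set of address positions, with $p=p_{L-1}$. Form $\Lambda$ by choosing one uniform member of $\Lambda_1$ from each block, or the block's first position if there is none. The cube $Q=Q(x,\Lambda)$ is independent of $T$. The address map $S$ is a bijection on $Q$, and a uniform point of $Q$ is uniformly distributed overall.

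Fix $T$. By Lemma 4.3(a), all layer-$(L-1)$ states have depth at most $5HF$ on $Q(x,\Lambda_1)$, except with probability $N^{-3}$. Also $ps=\Omega(N/(mF^{L-2}))=N^{\Omega(1)}$. By Chernoff's bound, every block contains at least $ps/2$ members of $\Lambda_1$, except with probability $N^{-3}$.

Given a cube $Q(x,\Lambda_1)$ with both properties, Lemma 4.2 applies with $q=2/(ps)$. Some layer-$(L-1)$ state has depth at least $d$ on $Q$ with probability at most
$$n\left(\frac{20eHF}{psd}\right)^d\le2N\bigl(O(\lambda/\kappa)\bigr)^d\le N^{-3},$$
where the implied constant depends only on $L,H$, and $\lambda$ is chosen small enough. So, except with probability $3N^{-3}$, all these states have depth at most $d$ on $Q$. Call $(T,Q)$ *shallow* in that case.

**The description.** Go through the subcubes $C\subseteq Q$ of codimension at most $2d$. Record whether $h_n^{(L-1)}$ is constant on $C$. If it is, record its value. Also record, for each indexer, the indices and states of the best $k$ candidates among those constant on $C$ (all of them, if there are fewer). With padding, this takes a fixed number
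$$M=O\bigl(N^\eta k(B+\log N)\bigr)$$
of bits.

For shallow $(T,Q)$, the description determines the output at every $y\in Q$. Collect the records of all subcubes containing $y$. They include the query state, and every state they list is correct at $y$.

Suppose that indexer $a$ selects $j$ at $y$. Let $C$ be the intersection of the leaves containing $y$ in the trees of $n$ and $j$. It has codimension at most $2d$, and $j$ is among the best $k$ candidates constant on $C$. So $j$ has been recorded. Ranking the collected keys therefore recovers every selection, and hence the output.

**Counting.** For each $Q$, the predictions for all shallow tables lie in a family of at most $2^M$ strings of length $N$, indexed by address. This family does not depend on $T$. By Hoeffding's maximal inequality, the expected best agreement between a uniform $T$ and a member of the family is at most $\frac12+\sqrt{M/N}$. The advantage is thus at most
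$$\sqrt{M/N}+3N^{-3}\le N^\eta\sqrt{kB/N}$$
for large $N$. ∎

## 6 Discussion and Open Problems

At fixed depth, comparing keys with the words of a covering code is an asymptotically optimal way to extend the reach of Top-$k$ attention. Three questions remain.

1. **Growing depth.** Our error terms depend on $L$. Does the factor $F$ remain correct up to $L\approx\log n/\log F$? A related problem is to remove the condition $r\le2^{cF}$ from Theorem 2.3(a) when $k$ is small.

2. **The critical window for retrieval.** For $L\ge3$ and polylogarithmic $B$, the advantage on Andreev's function is polynomially small when $k^{L-1}\le\lambda N$. Exact computation is possible when $k^{L-1}\ge N$ and $B\ge\log N$ [1, Proposition 2.5]. We have not located the transition within this constant-factor window.

3. **Decay beyond the threshold.** Can the advantage $O(1/k)$ in Theorem 2.4(a) be improved to $2^{-\Omega(k)}$ throughout the range of $k$?

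## Appendix A: Proofs of the Upper Bounds

**Lemma A.1 (Covering-code layers).** *Fix $L,H\ge1$ and $\delta\in(0,1)$, and let $F$ be sufficiently large. There is an integer $f\ge(1-\delta)F$ such that, for every $r\le\min(n/2,F^{L+1})$, some causal $(L,k,H,2)$-Sparse Transformer on $r$ bits has the following property. Split $[r]$ into consecutive intervals of length $f^L$, the last possibly shorter. Each interval has its own fixed set of tokens. After layer $L$, exactly one of these tokens holds the interval's parity, and the others hold $\bot$.*

*Proof.* Put $b=\max(2k-1,\lfloor(1-\delta/2)F/H\rfloor)$ and $f=Hb$. Take a code in $\{0,1\}^b$ of covering radius at most $k-1$, and let $\Gamma\subseteq\{0,1\}^f$ be its $H$-fold product. We first show that the code can be chosen so that
$$L\lceil r/f\rceil|\Gamma|\le n/2.\tag{9}$$

If $b=2k-1$, use the all-zero and all-one words. Then $|\Gamma|=2^H$. Inequality (9) holds because $f$ is large, and so is $n$, by (1) and $k\le n$.

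Otherwise $2K\le f\le(1-\delta/2)F$. Then $K/F$ is bounded away from $\frac12$, so $F=O(\log n)$ and $r$ is polylogarithmic in $n$. A ball of radius $k-1$ has volume
$$V\ge\binom b{k-1}\ge\frac{2^{b\operatorname{ent}(k/b)}}{b(b+1)}.$$
Choosing $\lceil b2^b/V\rceil$ random centres leaves at most $2^be^{-b}<1$ points uncovered in expectation, so a code of this size exists. Since $\Phi(s)/s$ is increasing,
$$|\Gamma|\le F^{O(1)}2^{\Phi(f)}\le F^{O(1)}n^{1-\delta/2},$$
and (9) follows.

Arrange the input bits as the leaves of $f$-ary trees of height $L$, treating missing children as known zeros. Each leaf is represented by its input token. Each internal node is represented by $|\Gamma|$ tokens, one for each codeword. Place these tokens after the input, level by level, which (9) permits. For each $v\in\{0,1\}^f$, designate one codeword within distance $k-1$ of $v$ in each of the $H$ groups of $b$ coordinates.

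Suppose that each child of a node has exactly one token holding its parity, while its other tokens hold $\bot$. Consider the node's token for a codeword $z$. Its indexer $a$ gives score $1$ to the tokens of children in group $a$ that hold a bit different from the corresponding bit of $z$. It gives score $0$ to everything else.

If, for every $a$, fewer than $k$ selected tokens have score $1$ under $a$, then the token has seen every disagreement with $z$. It therefore knows the vector $v$ of its children's parities. It stores the parity of $v$ if $z$ is the codeword designated for $v$. In all other cases it stores $\bot$. The designated token always passes the test, so the invariant holds at the next level. ∎

*Proof of Theorem 2.3(b).* Choose $\delta$ with $(1-\delta)^L\ge1-\varepsilon$, so that Lemma A.1 gives a single interval. At any $x$, one token holds the parity of $x$. At each $x^i$, that token holds the opposite bit or $\bot$. Its sensitivity is $r$. ∎

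*Proof of Theorem 2.4(b).* Apply Lemma A.1 with $L-1$ layers, noting that $r\le F^L$. For small enough $\delta$, there are at most $(2-\varepsilon/2)K+1$ intervals. Their parities are independent uniform bits.

In the last layer, assign at most $(2-\varepsilon/2)k+2$ intervals to each indexer of token $n$. An indexer gives score $1$ to the tokens of its intervals that hold the bit $1$, and score $0$ to all others. By Hoeffding's inequality, with probability $1-2^{-\Omega(k)}$ no indexer has more than $k$ tokens of score $1$. Token $n$ then receives all of them and outputs their number modulo $2$. ∎

*Proof of Theorem 2.5(b).* We modify the construction of [1, Proposition 2.5(b)] to carry counts. Split the table into at most $\lfloor k/2\rfloor$ nearly equal segments, and do the same for the address string. Since $k^L\ge4N$, each segment has length at most $k^{L-1}$. Split each table segment into at most $\lfloor B/(m+1)\rfloor$ groups, each of size $O(1+Nm/(kB))$.

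For $L-1$ layers, run a fixed causal $k$-ary tree on each segment, placing each node at the last position of its subtree. A table tree computes the number of ones in each group, using $m+1$ bits per group. An address tree computes its segment's contribution to the $m$ block parities.

In layer $L$, token $n$ reads the at most $k$ roots. It obtains $S(x)$ and outputs the majority bit of the group containing that address, breaking ties in a fixed way. The majority of $u$ uniform bits agrees with any one of them with probability $\frac12+\Omega(u^{-1/2})$. This gives the stated accuracy. ∎
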